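# Total Failure of Higher-Order Mond-Weir Converse Duality: Sharp Dimension, Order and Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Mond-Weir type dual built from the $m$th-order weak adjacent epiderivative when generalized convexity is not assumed. Converse duality is said to fail totally if every point is dual feasible and no point is a local weak solution. We construct a Lipschitz problem with three variables and two objectives for which it fails totally at all orders simultaneously. In finite dimensions this is impossible for Lipschitz problems in two variables, for one continuous objective, and for $C^1$ data. We then consider problems with $p\ge2$ objectives that become linear and surjective after a homeomorphic change of variables. For these, total failure occurs exactly at the orders $m\le p$, and the bound holds in every normed space. For $m<p$, the supremum of the Hölder exponents of such examples is $(p-m)/(p-1)$.

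**Keywords:** vector optimization; higher-order weak adjacent epiderivatives; Mond-Weir type dual; converse duality; Lipschitz maps

## 1. Introduction

Higher-order epiderivatives are a standard tool in duality for set-valued optimization. Chen et al. [2] formulated Mond-Weir and Wolfe type duals through weak epiderivatives that depend on lower-order directions. Anh [3] worked with Studniarski epiderivatives, which need no such directions. He et al. [1] combined the two ideas in the $m$th-order weak adjacent epiderivative. Their weak and converse duality theorems assume decrease along rays, generalized cone convexity and weak domination.

In the setting below, weak domination is automatic and decrease along rays is unnecessary (Propositions 1 and 2). Convexity is therefore the hypothesis to examine. Without it, an individual dual feasible point need not be optimal. One might still expect some converse to survive, since a continuous scalar function that is stationary everywhere is locally constant. A very weak converse would be this: *if every point is dual feasible, then some point is a local weak solution.* We determine when even this statement fails in two natural classes of problems.

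Several earlier examples are related. Whitney [4] found a function that is nonconstant on a connected critical set. Kaufman [5] and Bates [6] constructed $C^1$ maps that are critical everywhere and have images with interior points. No $C^1$ map can refute the statement above (Theorem 2). Nonsmooth Sard theorems, such as [7,8], bound the set of critical values, but they do not produce local solutions. Lipschitz functions can be stationary everywhere for the Clarke or limiting subdifferential (see [9] and [7, Example 1.12]). That phenomenon already occurs in one variable and comes from taking limits of derivatives at nearby points, whereas the dual of [1] tests the point itself. To our knowledge, no example of total failure for such a pointwise condition was known.

Our results are the following.

- For locally Lipschitz problems with $n$ variables and $p$ objectives, total failure is possible if and only if $n\ge3$ and $p\ge2$. One example then works for all orders (Theorems 1 and 2).
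- Suppose that the objective is a linear surjection onto $\mathbb R^p$, $p\ge2$, composed with a homeomorphism. Total failure is then possible if and only if $m\le p$. For $m<p$, it is possible with every Hölder exponent below $(p-m)/(p-1)$ and with none above (Theorems 3 and 4).

Some of the techniques have known origins. Approximation by maps with one-dimensional image goes back to [5], and our planar argument uses level sets in the manner of [10]. Oscillations on widely separated scales are familiar from [11]. Theorem 4 combines a one-sided Sard covering argument, as in [7], with restriction to a topologically essential slice, an idea used for Hölder maps in [12].

Section 2 fixes the setting and describes dual feasibility. Section 3 treats Lipschitz problems, and Section 4 treats problems that are linear up to a homeomorphism.

## 2. Preliminaries

Let $X$ be a real normed space, $E\subseteq X$ a nonempty open set and $F:E\to\mathbb R^p$ a continuous map. Coordinate spaces carry the maximum norm. Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. A point $x'$ *improves* $x$ if $F(x')<F(x)$. A point is a *local weak solution* if no point of some neighborhood improves it.

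We regard the minimization of $F$ as problem (SOP) of [1] with $C=\mathbb R^p_+$, $D=\mathbb R_+$ and $G\equiv0$. Counterexamples in this class are also counterexamples for constrained set-valued problems.

**Definition 1.** [1] *The $m$th-order adjacent set $T^m(x)$ of $\operatorname{epi}F$ at $(x,F(x))$ consists of the pairs $(u,w)$ such that, for every sequence $t_j\to0^+$, there are $(u_j,w_j)\to(u,w)$ with*
$$F(x+t_ju_j)\le F(x)+t_j^mw_j .$$

The adjacent set of $\operatorname{epi}(F,G)$ has the sections
$$P(u)=\{w\mid (u,w)\in T^m(x)\}\times\mathbb R_+ .$$
The weak adjacent epiderivative of $(F,G)$ assigns to $u$ the set $\operatorname{WMin}P(u)$ of weakly efficient points of $P(u)$. The tuple $(x,F(x),0,\nu,\omega)$ is feasible for the dual (DSOP) of [1] when $\nu>0$, $\omega\ge0$ and
$$\nu\cdot w+\omega z\ge0\quad\text{for all }u\text{ and all }(w,z)\in\operatorname{WMin}P(u).\tag{1}$$

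**Definition 2.** *A point $x$ is $m$-stationary with multiplier $\nu>0$ if $\nu\cdot w\ge0$ for all $(u,w)\in T^m(x)$.*

**Proposition 1.** *(i) Each nonempty $P(u)$ has the weak domination property.*

*(ii) For $\nu>0$ and $\omega\ge0$, condition (1) holds if and only if $x$ is $m$-stationary with multiplier $\nu$.*

*(iii) An $m$-stationary point is $k$-stationary, with the same multiplier, for every $k<m$.*

**Proof.** (i) Adjacent sets are lower limits of sets, so $P(u)$ is closed. For $\xi\in P(u)$ there is a largest $s\ge0$ with $\xi-s\mathbf 1\in P(u)$, because the last coordinate must stay nonnegative. Since $P(u)+\mathbb R^{p+1}_+=P(u)$, the point $\xi-s\mathbf 1$ is weakly efficient.

(ii) Every $(w,0)\in P(u)$ is weakly efficient, and $\omega z\ge0$ on $P(u)$.

(iii) If $(u,w)\in T^k(x)$, applying Definition 1 to the sequence $t_j^{m/k}$ gives $(0,w)\in T^m(x)$. □

**Proposition 2.** *Let $E$ be star-shaped at $\bar x$. Suppose that $F$ is generalized $C$-convex at $\bar x$, that is,*
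$$F(\bar x+t(x-\bar x))\le F(\bar x)+t(F(x)-F(\bar x))\quad\text{for }x\in E,\ t\in[0,1].$$
*If $\bar x$ is $m$-stationary with multiplier $\nu$, then $\bar x$ minimizes $\nu\cdot F$ and is therefore Benson properly efficient.*

**Proof.** The hypothesis gives $(x-\bar x,F(x)-F(\bar x))\in T^1(\bar x)$, and $\bar x$ is $1$-stationary by Proposition 1. □

**Definition 3.** *Converse duality of order $m$ fails totally for $F$ if every point of $E$ is $m$-stationary and no point of $E$ is a local weak solution.*

In that case weak duality also fails at every dual feasible point.

## 3. Duality for Lipschitz Problems

Let $Q=[0,1]^3$, and write PL for piecewise linear. A segment in $\mathbb R^2$ is *admissible* if it is orthogonal to $(1,\lambda)$ for some $\lambda\in[\frac12,2]$.

**Definition 4.** *The class $\mathcal P$ consists of the PL maps $f:Q\to\mathbb R^2$ such that*

*(A) $f(Q)$ lies in a finite union of admissible segments;*

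*(B) every connected component of every fiber of $f$ meets $\partial Q$.*

Fibers are polyhedra, so (B) says that each point is joined to $\partial Q$ by a path on which $f$ is constant. We use two standard facts of PL topology [13].

**(T1)** A PL map $f$ from $Q$ onto a finite graph is simplicial for suitable triangulations. If $I$ is a compact interval in an open edge, then $f^{-1}(I)$ is PL homeomorphic to $\Sigma\times I$ for a compact surface $\Sigma$. Under this homeomorphism, $f$ is the projection and $f^{-1}(I)\cap\partial Q$ is $\partial\Sigma\times I$.

**(T2)** Let $M$ be a connected PL manifold of dimension $d\in\{2,3\}$ with nonempty boundary. A *tube* is a PL embedding $\iota:[0,1]\times[-1,1]^{d-1}\to M$ with $\iota^{-1}(\partial M)=\{1\}\times[-1,1]^{d-1}$. Any finite set of interior points lies on $\iota([\frac12,1]\times\{0\})$ for some tube. To obtain one, thicken a simple arc that passes through the points and ends on $\partial M$.

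The first lemma makes a map locally efficient everywhere.

**Lemma 1.** *Let $f\in\mathcal P$ be simplicial onto a graph $\Gamma$, and let $0<\theta<\frac12$. On each edge, identified with $[0,1]$, let $\pi_\theta$ collapse $[0,\theta]$ to $0$ and $[1-\theta,1]$ to $1$, and be affine in between. Then $g=\pi_\theta\circ f$ belongs to $\mathcal P$, satisfies $\operatorname{Lip}g\le \operatorname{Lip}f/(1-2\theta)$, and tends uniformly to $f$ as $\theta\to0$. There is $r>0$ such that $g$ maps each ball of radius $r$ in $Q$ into one admissible segment.*

**Proof.** Composition with $\pi_\theta$ preserves (A) and (B). The Lipschitz bound holds on each simplex, hence on the convex set $Q$. If $f(x)$ is a vertex, then $g$ is constant near $x$. Otherwise $g$ maps a neighborhood of $x$ into one edge. A Lebesgue number of this cover gives $r$. □

To create improvements we use a zigzag. Let $\zeta:[0,\infty)\to\mathbb R^2$ be affine between consecutive multiples of $\frac12$, with
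$$\zeta(0)=0,\qquad \zeta(\tfrac12)=(1,-2),\qquad \zeta(s+1)=\zeta(s)-\mathbf 1 .$$
Its segments are admissible, $\operatorname{Lip}\zeta=4$, and
$$\zeta(s)\le(\tfrac32-s)\mathbf 1.\tag{2}$$

**Lemma 2.** *Let $g\in\mathcal P$ have the constant value $y$ on a tube $\iota$ in $Q$, and let $K,\delta>0$. Replace $g(\iota(s,v,w))$ by*
$$y+\delta\zeta(\phi),\qquad \phi=K\bigl(s-\max\{|v|,|w|\}\bigr)_+ .$$
*The resulting map belongs to $\mathcal P$. Suppose also that $K\rho$ exceeds the Lipschitz constant of $\iota$ in $s$. Then every point with $\phi>0$ at distance at least $\rho$ from $\partial Q$ is improved by a point of the tube at distance less than $\rho$.*

We call this operation inserting a *$(K,\delta)$-valley*.

**Proof.** The function $\phi$ vanishes on the five faces other than $s=1$, and these faces contain the frontier of the tube in $Q$. So the new map is continuous and PL, and it satisfies (A).

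Every level set of $\phi$, including the zero set, is path connected and meets the face $s=1$. This proves (B) for points of the tube. From any other point, follow its old path toward $\partial Q$. If the path reaches the tube, continue in $\{\phi=0\}$.

Finally, at a point with $\phi>0$, increasing $s$ by $1/K$ lowers the value by $\delta\mathbf 1$ and moves the point by less than $\rho$. If $s+1/K>1$, the point is at distance less than $\rho$ from $\partial Q$. □

A map on $Q$ has *property $D(\rho)$* if every point at distance at least $\rho$ from $\partial Q$ is improved by a point at distance less than $\rho$. By compactness, this property is open in the uniform topology.

**Lemma 3.** *Let $f\in\mathcal P$, $\operatorname{Lip}f<2$ and $\rho>0$. Then $f$ is a uniform limit of maps in $\mathcal P$ that have Lipschitz constant less than $2$ and property $D(\rho)$.*

**Proof.** Take $g=\pi_\theta\circ f$ as in Lemma 1, with $\theta$ so small that $g$ is as close to $f$ as desired and $(1+\theta)\operatorname{Lip}g<2$.

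*Step 1. Values near vertices.* For a vertex $y$, let $U_y$ be the preimage under $f$ of the open $\theta$-star of $y$. The sets $U_y$ are disjoint and open in $Q$. Since $f$ is simplicial, $U_y$ is dense in $g^{-1}(y)$. By (B), each component of $U_y$ meets $\partial Q$.

Choose a finite subset of $U_y\setminus\partial Q$ that is $\rho/4$-dense in $g^{-1}(y)$, and apply (T2) in each component that contains some of its points. In these tubes insert $(K_0,\delta_0)$-valleys. Take $K_0\ge6$ large enough for Lemma 2. Then take $\delta_0$ so small that the change is as small as desired and the derivative in the tubes has norm less than $2$. By (2), the chosen points receive values at most $y-\delta_0\mathbf 1$.

By compactness, there is $\varepsilon\in(0,\delta_0/2)$ such that, for every vertex $y$, the inequality $\|g(x)-y\|\le\varepsilon$ implies $\operatorname{dist}(x,g^{-1}(y))<\rho/2$. Such a point $x$ is improved by a chosen point at distance less than $\rho$, provided its final value is within $\delta_0/2$ of $g(x)$.

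*Step 2. Flattening over the edges.* In each open edge choose a compact interval $I$ whose relative interior contains all points of the edge at distance at least $\varepsilon$ from the vertices. The sets $g^{-1}(I)$ are disjoint from one another and from the tubes of Step 1. We treat each of their finitely many components separately.

By (T1), such a component is $\Sigma\times[0,1]$ with $\Sigma$ connected, and $g(\sigma,a)=y(a)$ for an affine map $y(\cdot)$. By (B), $\partial\Sigma\ne\emptyset$. Apply (T2) to a fine net in $\Sigma$ and narrow the resulting tube $\iota(s,v)$. This gives the following property, with distances measured in $Q$:

$(*)$ for all $(\sigma,a)$ and all $v\in[-1,1]$, some point $(\iota(s,v),a)$ with $s\ge\frac12$ is within $\rho/2$ of $(\sigma,a)$.

We shall choose a large number $K$, then a large integer $R$, and then a small $\delta>0$. Take disjoint nondegenerate closed intervals $J_0,\dots,J_{2R}\subset[-1,1]$. In the coordinates $(s,v,a)$, consider the boxes
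$$D_i=[0,1]\times J_{i\bmod(2R+1)}\times[(i-R)\delta,(i+R)\delta]$$
for those integers $i$ for which the last interval lies in $[0,1]$. These boxes are pairwise disjoint.

On $D_i$, let $\bar v\in[-1,1]$ be the affine rescaling of $v$, and put
$$b=a/\delta-i,\qquad \chi=\min\{4s,\,2-2|\bar v|\},$$
$$\tilde a=a-\delta\operatorname{sgn}(b)\min\{|b|,\ \theta(R-|b|),\ R\chi\}.$$
Outside the boxes put $\tilde a=a$. The function $\tilde a$ is continuous and PL, and $|\tilde a-a|\le R\delta$. For fixed $\sigma$ it maps $[0,1]$ onto itself, with slopes in $\{0,1,1+\theta\}$.

Replace $g$ by $y(\tilde a)$. Each level set of $\tilde a$ is compact and projects onto $\Sigma$ with intervals as fibers. It is therefore connected and meets $\partial Q$, so this replacement preserves (A) and (B).

With $R'=\theta R/(1+\theta)$, the new map equals $y(i\delta)$ on the smaller box
$$D_i'=\{s\ge\tfrac14,\ |\bar v|\le\tfrac12,\ |b|\le R'\}.$$
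After affine rescaling, $D_i'$ is a tube in $Q$ whose Lipschitz constant in $s$ is bounded independently of $R$ and $\delta$. Insert a $(K,\delta)$-valley in every $D_i'$. Choose $K$ large enough for Lemma 2 and so that $K/3-\frac32>\operatorname{Lip}y(\cdot)$.

Call the final map $f^*$. It can be obtained from $g$ by performing all the flattenings first and then inserting all the valleys. Hence $f^*\in\mathcal P$.

*Step 3. Estimates.* On $D_i\setminus D_i'$, the derivative of $f^*$ has norm at most $(1+\theta)\operatorname{Lip}g+O(\delta)$. On $D_i'$, its norm is at most $4K\sup\|Da\|/R'+O(\delta)$. The implied constants may depend on $K$ and $R$, but not on $\delta$ or $i$. Choosing $R$ large and then $\delta$ small gives $\operatorname{Lip}f^*<2$. The uniform change made in Step 2 is $O(\delta)$, so we may take it to be as small as desired and less than $\delta_0/2$.

It remains to check $D(\rho)$. Lemma 2 handles the points with $\phi>0$ in any valley. Step 1 handles the other points whose $g$-value is within $\varepsilon$ of a vertex.

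Any remaining point is of the form $x=(\sigma,a)$, where $f^*(x)=y(\tilde a)$ and $a$ is bounded away from $0$ and $1$ independently of $\delta$. Choose $i$ with $|i\delta-\tilde a|\le\delta$. For small $\delta$, the box $D_i$ exists. By $(*)$, it contains a point $x'$ with $s\ge\frac12$ and $\bar v=b=0$ such that $\|x'-x\|\le\rho/2+O(\delta)<\rho$. At $x'$ we have $\phi\ge K/3$, so (2) gives
$$f^*(x')\le y(i\delta)-\delta(K/3-\tfrac32)\mathbf 1<y(\tilde a)=f^*(x).\qquad\square$$

**Theorem 1.** *(Total failure at all orders) Let $n\ge3$ and $p\ge2$. There is a Lipschitz map $F:(0,1)^n\to\mathbb R^p$ with no local weak solution such that every point is $m$-stationary for every $m\ge1$. The multiplier at each point can be chosen independently of $m$.*

**Proof.** First let $n=3$ and $p=2$. Start with $f_0(x)=(x_1,-x_1)$, which belongs to $\mathcal P$. Given $f_{j-1}$, apply Lemma 3 with $\rho=1/j$, and then Lemma 1 with a sufficiently small $\theta$. This yields a number $r_j\in(0,1/(j+1))$ and a map $f_j\in\mathcal P$, arbitrarily close to $f_{j-1}$, with the following properties:

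- $\operatorname{Lip}f_j<2$;
- $f_j$ has property $D(1/j)$;
- $f_j$ maps each ball of radius $r_j$ into an admissible segment.

Make the successive changes so small that the uniform limit $F$ retains every property $D(1/j)$ and satisfies $\|F-f_j\|_\infty\le r_j^j$. Then $F$ is Lipschitz and has no local weak solution in $(0,1)^3$.

Fix $x\in(0,1)^3$. There are vectors $\nu_j=(1,\lambda_j)$, with $\lambda_j\in[\frac12,2]$, such that $\nu_j\cdot f_j$ is constant on $B(x,r_j)$. Hence
$$|\nu_j\cdot(F(x')-F(x))|\le6r_j^j\quad\text{for }x'\in B(x,r_j).\tag{3}$$
Pass to a subsequence along which $\nu_j\to\nu>0$. Let $(u,w)\in T^m(x)$, and take $t_j=r_j^2$ in Definition 1. For large $j$, the point $x+t_ju_j$ lies in $B(x,r_j)$, so (3) gives $\nu_j\cdot w_j\ge-6r_j^{j-2m}$. In the limit, $\nu\cdot w\ge0$.

For larger $n$ and $p$, add dummy variables, repeat the second objective, and divide its multiplier equally among the copies. Estimate (3) is unchanged. □

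None of the restrictions in Theorem 1 can be removed, and its map cannot be $C^1$.

**Theorem 2.** *Let $E\subseteq\mathbb R^n$, and let every point of $E$ be $m$-stationary for the continuous map $F$. Then local weak solutions are dense in $E$ in each of the following cases:*

*(i) $p=1$;*

*(ii) $F$ is of class $C^1$;*

*(iii) $n\le2$ and $F$ is locally Lipschitz.*

**Proof.** By Proposition 1 we may take $m=1$. If $F$ has a two-sided derivative $d$ at $x$ in a direction $u$, then $\pm(u,d)\in T^1(x)$. Therefore
$$\nu\cdot d=0,\ \text{ so $d$ is zero or has entries of both signs.}\tag{4}$$

(i) All upper right Dini derivatives along lines are nonnegative. Thus $F$ is nondecreasing in both directions along every segment, and so it is locally constant.

(ii) The rank of $DF$ is locally constant on an open dense set. A small neighborhood of a point $x$ of this set is mapped into a $C^1$ submanifold. By (4), its tangent space at $F(x)$ lies in $\nu^\perp$. Hence
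$$\nu\cdot(F(x')-F(x))=o(\|F(x')-F(x)\|)\quad\text{as }x'\to x.\tag{5}$$
Since $\nu>0$, this excludes improvements near $x$.

(iii) After adding a dummy variable if necessary, we may assume $n=2$. Suppose that a closed square $S\subset E$ contains no local weak solution. Then no component $F_i$ has a local minimizer in $S$. Moreover, $\operatorname{rank}DF\le1$ at every point of differentiability in $S$, because rank two would imply (5).

Put $L_c=\{x\in S\mid F_1(x)=c\}$. By the coarea formula, for almost every $c$ the set $L_c$ has finite length, and $F$ is differentiable with $\nabla F_1\ne0$ at $\mathcal H^1$-almost every point of $L_c$. Call such $c$ *good*. A continuum of finite length is connected by rectifiable arcs [14]. If $c$ is good, the rank bound makes the derivative of $F$ vanish almost everywhere along such an arc in $L_c$. So $F$ is constant on each component of $L_c$.

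Call $c$ *regular for a segment* if $L_c$ meets the segment in finitely many points, none of them endpoints, and at each of them $F$ has a derivative $d$ along the segment with $d_1\neq0$. By the one-dimensional area formula, almost every $c$ is regular for a given segment.

We claim that $F(S)=F(\partial S)$. Every open ball in $S$ contains a segment on which $F_1$ is nonconstant. Choose a point $z$ on it such that $c=F_1(z)$ is good and regular. Choose a subsegment $[a,b]$ around $z$ that meets $L_c$ only at $z$. Since $F_1-c$ changes sign at $z$, the set $L_c$ separates $a$ from $b$. The square is locally connected and unicoherent, so a single component $K$ of $L_c$ separates them [15]. Necessarily $z\in K$.

Suppose that $K$ misses $\partial S$. Then one of $[a,z)$ and $(z,b]$ lies in a component $W$ of $S\setminus K$ that misses $\partial S$. On $\partial W\subseteq K$ we have $F=F(z)$. By (4), some $F_i$ takes a value below $F_i(z)$ in $W$. It then has a local minimizer in $W$, which is impossible. Hence $F(z)\in F(\partial S)$. Such points $z$ are dense in $S$, and the claim follows by compactness.

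Now choose $x\in\operatorname{int}S$ such that $F_1(x)$ is regular for all four sides of $S$. There are points $x_j\to x$ with $F(x_j)<F(x)$. Choose $z_j\in\partial S$ with $F(z_j)=F(x_j)$, and pass to a subsequence with $z_j\to z$. Then $F(z)=F(x)$, so $z$ lies inside a side, along which $F$ has a derivative $d\ne0$ at $z$. The inequalities $F(z_j)<F(z)$ force $d\le0$ or $-d\le0$. This contradicts (4). □

## 4. Duality for Topologically Linear Problems

Throughout this section, $p\ge2$.

**Definition 5.** *A map $F:X\to\mathbb R^p$ is topologically linear if $F=A\circ\Psi$, where $\Psi$ is a homeomorphism of $X$ and $A$ is a continuous linear surjection.*

Such a map is affine along the arcs obtained by applying $\Psi^{-1}$ to segments. It therefore satisfies the generalized convexity of [1] with arcs in place of segments, and it is convexlike. It is also open, so it has no local weak solution.

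For the constructions, choose linear coordinates $(y_0,\dots,y_{p-1})$ on $\mathbb R^p$ in which $y_0$ is the sum of the original coordinates. We use them, with their maximum norm, in both the domain and the target. A continuous map $f$ is called *periodic* if $f-\mathrm{id}$ is $\mathbb Z^p$-periodic. Let $\mathcal L$ be the set of periodic Lipschitz homeomorphisms. For $\Lambda\ge1$, put
$$C_\Lambda=\{w\mid \|w\|\le-\Lambda w_0\}.$$

**Definition 6.** *A periodic map $f$ has property $S(m,\Lambda,\varepsilon)$ if each $x$ admits a radius $r\in(0,\varepsilon)$ such that*
$$\|x'-x\|\le r,\quad w=f(x')-f(x)\in C_\Lambda\quad\Longrightarrow\quad -w_0<\varepsilon r^m .$$

We call $-w_0$ the *drop*. The radius may depend on $x$.

**Lemma 4.** *(i) Property $S(m,\Lambda,\varepsilon)$ is uniformly open among periodic maps.*

*(ii) Let $f\in\mathcal L$ be $L$-Lipschitz, $L\ge1$. If $B$ has $S(m,\Lambda,\varepsilon L^{-m})$, then $B\circ f$ has $S(m,\Lambda,\varepsilon)$.*

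*(iii) If $F$ has $S(m,j,1/j)$ for all $j\ge1$, then every point is $m$-stationary with multiplier $\mathbf 1$, that is, with the functional $y_0$.*

**Proof.** (i) For fixed $x$ and $r$, the condition says that the compact set $\{f(x+z)-f(x)\mid\|z\|\le r\}$ misses a fixed closed set. This persists under small changes of $x$ and $f$. A period cube is covered by finitely many of the resulting neighborhoods.

(ii) Divide the radius for $B$ at $f(x)$ by $L$.

(iii) Suppose that $(u,w)\in T^m(x)$ and $w_0<0$. Let $r_j$ be the radii at $x$, and take $t_j=r_j/(\|u\|+1)$ in Definition 1. For large $j$, the convex cone $C_j$ contains both $w_j$ and the negative of the ordering cone. It therefore contains $F(x+t_ju_j)-F(x)$. The drop is at least $t_j^m|w_0|/2$, which exceeds $r_j^m/j$ for large $j$. This is a contradiction. □

For a positive integer $q$, write $B^{(q)}(x)=B(qx)/q$. Below order $p$, a single radius works for all points.

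**Lemma 5.** *Let $1\le m<p$ and $0<\alpha<(p-m)/(p-1)$. For all $\Lambda$ and $\varepsilon$, there are maps $B\in\mathcal L$ with property $S(m,\Lambda,\varepsilon)$ for which the uniform norm and the $\alpha$-Hölder seminorm of $B-\mathrm{id}$ are arbitrarily small.*

**Proof.** Let $\sigma:\mathbb R\to\mathbb R$ equal $l/2$ on $[l/2-\frac18,l/2+\frac18]$ for each $l\in\mathbb Z$, and let it be affine in between. For $M\ge2\Lambda$, define
$$B_0(x)=\sigma(x_0),\qquad B_i(x)=\sigma(x_i)+M\operatorname{dist}(\sigma(x_{i-1}),\mathbb Z)\quad(1\le i<p).$$
Then $\|B-\mathrm{id}\|_\infty\le M$ and $\operatorname{Lip}(B-\mathrm{id})\le3M$.

Let $\|x'-x\|\le\frac14$. For each $i$, the numbers $\sigma(x_i)$ and $\sigma(x_i')$ lie in a common interval $[l/2,(l+1)/2]$, on which $\operatorname{dist}(\cdot,\mathbb Z)$ is an isometry. Put $d_i=|\sigma(x_i')-\sigma(x_i)|\le\frac12$. If $B(x')-B(x)\in C_\Lambda$, then $d_i\ge Md_{i-1}-\Lambda d_0$. By induction, $d_i\ge(M/2)^id_0$, so the drop is at most $(2/M)^{p-1}$.

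Choose $\beta$ with $(m-1)/(p-1)<\beta<1-\alpha$, and put $M=q^\beta$. For $B^{(q)}$ and the radius $1/(4q)$, the drop is
$$O(q^{-1-\beta(p-1)})=o(q^{-m}).$$
The map $B^{(q)}-\mathrm{id}$ has uniform norm at most $q^{\beta-1}$, and its $\alpha$-Hölder seminorm is at most
$$(2M/q)^{1-\alpha}(3M)^\alpha\le3q^{\beta+\alpha-1}.$$
Both bounds tend to zero as $q\to\infty$.

Finally, $(1-\kappa)B^{(q)}+\kappa\,\mathrm{id}$ is triangular with strictly increasing diagonal terms for $0<\kappa<1$, so it belongs to $\mathcal L$. For large $q$ and then small $\kappa$, Lemma 4(i) shows that it has all the required properties. □

At order $p$ this construction no longer gives a small constant. We obtain one by dividing the drop among $N$ layers, each with its own radius.

**Lemma 6.** *For all $\Lambda$ and $\varepsilon$, there are maps in $\mathcal L$ with property $S(p,\Lambda,\varepsilon)$ that are arbitrarily close to the identity in the uniform norm.*

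**Proof.** If $B$ has $S(p,\Lambda,\varepsilon q^{1-p})$, then $B^{(q)}$ has $S(p,\Lambda,\varepsilon)$. By Lemma 4(i), it therefore suffices to construct, for every $\varepsilon$, a uniform limit $B$ of members of $\mathcal L$ that has $S(p,\Lambda,\varepsilon)$ and satisfies $\|B-\mathrm{id}\|_\infty\le3$.

Fix an integer $N>\max\{2\Lambda,\,2\cdot32^p/\varepsilon\}$, and put $\lambda=1/(12N)$. Let $q_i=2^{i+i_0}$ for $1\le i\le N$, where the positive integer $i_0$ is so large that $1/q_1<\min\{\lambda,\varepsilon\}$.

*Step 1. New coordinates.* Let $Z_i$ be the set of odd multiples of $1/q_i$. Put
$$\eta=\frac1{4q_N},\qquad \tau_i(a)=\bigl(1-\operatorname{dist}(a,Z_i)/\eta\bigr)_+ .$$
The functions $\tau_i$ have disjoint supports. Let $\xi_i$ be the continuous function with $\xi_i(0)=0$ that increases linearly by $2/q_i$ on each interval $[c,c+\eta]$, $c\in Z_i$, and is constant between these intervals. Then $\xi_i-\mathrm{id}$ is $1$-periodic and bounded by $1$. Moreover,
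$$\xi_i+(2/q_i)\tau_i\ \text{ is constant on }[c,\,c+1/(2q_i)]\text{ for each }c\in Z_i.\tag{6}$$

Divide $[0,\frac14]$ into consecutive closed intervals $I_1,J_1,K_1,\dots,I_N,J_N,K_N$ of length $\lambda$. Let $\chi_i$ be the $1$-periodic function that vanishes on $[0,\min J_i]$, rises linearly to $1$ on $J_i$, stays equal to $1$ until $\frac14$, and falls linearly to $0$ on $[\frac14,1]$. The function
$$U(a,b)=b+\tfrac14\sum_i\chi_i(b)\tau_i(a)$$
has slope at least $\frac23$ in $b$. Thus $x=(U(a,b),a,z)$ defines periodic bi-Lipschitz coordinates $(b,a,z)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$.

*Step 2. The map.* Consider the grid in $[0,1]\times[0,1]^{p-2}$ with mesh $q_i^{-2}$ in the first coordinate and mesh $q_i^{-1}$ in the others. Let $(\gamma_i,\psi_i):[0,1]\to[0,1]\times[0,1]^{p-2}$ be the usual back-and-forth path that visits each grid point once, with $\gamma_i$ nondecreasing and with equal time spent on each edge. It has at least $q_i^p$ edges. Nonconsecutive edges are disjoint, so they are at least one mesh length apart in some coordinate. Therefore
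$$|\gamma_i(t)-\gamma_i(t')|<q_i^{-2},\quad \|\psi_i(t)-\psi_i(t')\|<q_i^{-1}\quad\Longrightarrow\quad|t-t'|\le2q_i^{-p}.\tag{7}$$
When $p=2$, the components $z$ and $\psi_i$ are absent.

On $J_i\cup K_i$, let $t=t(b)$ equal $0$ on $J_i$ and increase linearly to $1$ on $K_i$. Let $h$ be the continuous function with $h(0)=0$ and $h(b+1)=h(b)+1$ that increases linearly by $1/N$ on each $K_i$ and is constant on the gaps. Put $B_0=h(b)$ everywhere. For $b\in J_i\cup K_i$, put
$$B_1=\xi_i(a)+\gamma_i(t)+t,\qquad (B_2,\dots,B_{p-1})=z+\psi_i(t).$$
Extend these components $1$-periodically in $b$, interpolating linearly across the gaps.

The map $B$ is periodic and Lipschitz, and $\|B-\mathrm{id}\|_\infty\le3$. In the coordinates $(b,a,z)$ it is triangular with nondecreasing diagonal terms. Hence the maps $(1-\kappa)B+\kappa(b,a,z)$ belong to $\mathcal L$, and they converge uniformly to $B$ as $\kappa\to0^+$.

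*Step 3. The radii.* Let $x$ and $x'$ have coordinates $(b,a,z)$ and $(b',a',z')$. By periodicity we may assume $0<b\le1$. Suppose that $B(x')-B(x)\in C_\Lambda$ and that the drop is positive. Then $b'<b$. If $b$ lies in none of the intervals $(\min K_i,\max K_i]$, then $h$ is constant just to the left of $b$, and a small radius excludes such $x'$.

Now let $b\in(\min K_i,\max K_i]$. Whenever $b'\in J_i\cup K_i$, the drop is $(t-t')/N$, where $t'=t(b')$. Since $N>2\Lambda$, we then have $\|B(x')-B(x)\|\le(t-t')/2$. The component $B_1$ gives
$$\xi_i(a')-\xi_i(a)\ \ge\ \gamma_i(t)-\gamma_i(t')+\tfrac12(t-t')\ >\ 0.\tag{8}$$
If $a$ lies in no interval $[c,c+\eta]$ with $c\in Z_i$, then $\xi_i$ is constant near $a$. Again a small radius excludes $x'$.

In the remaining case, $a\in[c,c+\eta]$ for some $c\in Z_i$. Take $r=1/(32q_i)$, and let $\|x'-x\|\le r$. Then $|a'-c|<1/(2q_i)$. The point $c$ is at distance at least $1/q_i$ from $Z_l$ for $l<i$, so $\tau_l(a')=0$ for those $l$. Also $\chi_l$ vanishes on $[0,b]$ for $l>i$. Consequently
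$$U(a',\min J_i)=\min J_i\le b-\lambda<x_0-r\le x_0'.$$
So $b'\in J_i\cup K_i$, and (8) applies. In particular $a'>a$. Furthermore,
$$b+\tfrac14\tau_i(a)-r=x_0-r\le x_0'\le U(a',b)=b+\tfrac14\tau_i(a').$$
By (6), it follows that $\xi_i(a')-\xi_i(a)\le8r/q_i=1/(4q_i^2)$.

By (8), the nonnegative numbers $\gamma_i(t)-\gamma_i(t')$ and $(t-t')/2$ are both at most $1/(4q_i^2)$. The remaining components of $B$ give
$$\|\psi_i(t)-\psi_i(t')\|\le r+\tfrac12(t-t')<q_i^{-1}.$$
By (7), the drop is at most $2q_i^{-p}/N=2\cdot32^pr^p/N<\varepsilon r^p$. □

**Theorem 3.** *(Total failure up to order $p$)*

*(i) There is a homeomorphism $F$ of $\mathbb R^p$ for which every point is $p$-stationary with multiplier $\mathbf 1$. Thus converse duality fails totally for $F$ at every order $m\le p$.*

*(ii) If $1\le m<p$ and $0<\alpha<(p-m)/(p-1)$, there is a locally $\alpha$-Hölder homeomorphism $F$ of $\mathbb R^p$ for which every point is $m$-stationary with multiplier $\mathbf 1$.*

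*In both cases $F$ can be chosen arbitrarily close to the identity in the uniform norm.*

**Proof.** In case (i), put $m=p$. Start with $f_0=\mathrm{id}$. By Lemma 4(ii), together with Lemma 6 in case (i) or Lemma 5 in case (ii), there is $f_j=B\circ f_{j-1}\in\mathcal L$ that has $S(m,j,1/j)$ and is arbitrarily close to $f_{j-1}$. In case (ii), since $f_{j-1}$ is Lipschitz, we can also make the $\alpha$-Hölder seminorm of $f_j-f_{j-1}$ less than $2^{-j}$.

The map $f_j$ takes different values at any two points at distance at least $1/j$. Like $S(m,j,1/j)$, this property is uniformly open among periodic maps. Make the successive changes so small that the uniform limit $F$ retains both properties for every $j$.

Then $F$ is continuous, injective and proper. By invariance of domain, it is a homeomorphism of $\mathbb R^p$. Lemma 4(iii) gives stationarity. In case (ii), $F-\mathrm{id}$ is $\alpha$-Hölder because the seminorms are summable. □

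The matching bound does not depend on the dimension of $X$.

**Theorem 4.** *Let $X$ be any real normed space, and let $F:X\to\mathbb R^p$ be topologically linear. Suppose that one of the following conditions holds:*

*(i) $m>p$;*

*(ii) $F$ is locally $\alpha$-Hölder for some $\alpha\in(0,1]$ with $\alpha>(p-m)/(p-1)$.*

*Then the points that are not $m$-stationary are dense in $X$.*

**Proof.** We return to the original coordinates. In case (i), put $\alpha=0$. In both cases we can choose $\mu$ with
$$p-\alpha(p-1)<\mu<m.$$
Suppose that every point of an open ball $V\subset X$ is $m$-stationary.

By Definition 5, $F$ has a continuous right inverse with values in $V$ on some closed cube $\Delta\subset\mathbb R^p$. Approximate this right inverse uniformly by a PL map $\gamma:\Delta\to V$. Then $f=F\circ\gamma$ is uniformly close to the identity. By Brouwer's theorem, $f(\Delta)$ contains a smaller cube. Also $\|f(z)-f(z')\|\le c\|z-z'\|^\alpha$ for some constant $c$.

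For $r=2^{-j}$, let $A_r$ be the set of those $z\in\Delta$ for which no $z'\in\Delta$ satisfies
$$\|z'-z\|\le r,\qquad f(z')\le f(z)-r^\mu\mathbf 1.$$
This set is relatively open, so the images considered below are measurable.

Every $z\in\Delta$ belongs to infinitely many of the sets $A_r$. Otherwise, for each small $t>0$, choose a dyadic $r$ with $t^{m/\mu}\le r<2t^{m/\mu}$ and a corresponding point $z'$. Then
$$\|\gamma(z')-\gamma(z)\|=o(t),\qquad F(\gamma(z'))\le F(\gamma(z))-t^m\mathbf 1.$$
This gives $(0,-\mathbf 1)\in T^m(\gamma(z))$, contrary to stationarity.

Cover $\Delta$ by $O(r^{-p})$ cubes $\Delta'$ of side $r$. Each set $f(A_r\cap\Delta')$ has diameter $O(r^\alpha)$. By the definition of $A_r$, it meets each line parallel to $\mathbf 1$ in a set of diameter at most $r^\mu$. By Fubini's theorem, the Lebesgue measure of $f(A_r)$ is therefore
$$O\bigl(r^{\mu+\alpha(p-1)-p}\bigr).$$
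These bounds are summable over dyadic $r$. By the Borel–Cantelli lemma, $f(\Delta)$ is a null set, although it contains a cube. This contradiction completes the proof. □

**Remark 1.** *Theorems 3 and 4 settle every integer order for topologically linear maps. For $m<p$ they identify the critical Hölder exponent, but we do not treat the case $\alpha=(p-m)/(p-1)$ itself. The examples in Theorems 1 and 3 control the objective along selected sequences of scales. This is what the adjacent sets of [1] require, and we make no corresponding claim for the larger Studniarski sets of [3].*
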